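# ACCURACY, COUPLING, AND MEMORY IN CURIE–WEISS SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How does the memory of a sequential sampler grow as its error tolerance shrinks, and does the sign of the interaction matter? We study the least number $K_\varepsilon$ of retained states needed to sample the homogeneous zero-field Curie–Weiss law on $n$ spins within total variation $\varepsilon$, when the clock and transition tables are free. Put $L=\log(1/\varepsilon)$. For all $n\ge2$, all couplings $\beta>0$ and all $0<\varepsilon\le1/2$, we prove
$$K_\varepsilon\asymp\min\{n,\ n^{1/4}L^{3/4},\ 1+L/\lambda(\beta)\}$$
with absolute constants. The function $\lambda$ is explicit and has order $|\beta-1|^{1/2}$ near the critical point. When $1\ll L\ll n$ we also find the leading constant, for fixed $\beta>0$ and for $\beta\to1$. At $\beta=1$ the result is $K_\varepsilon\sim(0.732\ldots)\,n^{1/4}L^{3/4}$. For each fixed $\beta<0$ we identify a sharp error threshold. For large $n$, one state suffices at any fixed error above it, and polynomially many are necessary at any fixed error below it. The polynomial exponent tends to the optimal value $1/2$ as $\beta\to-\infty$.

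## 1 INTRODUCTION

A sampler that cannot reread its output must pass every correlation through its internal state. Anonymous (2026) measured this cost for the Curie–Weiss model. Exact sampling takes $\lfloor n/2\rfloor+1$ states whenever $\beta\ne0$. For $\varepsilon\le1/8$, Theorem 3 of that paper gives
$$cn^{1/4}\le K_\varepsilon\le C\varepsilon^{-3/2}n^{1/4}\quad(\beta=1,\ n\text{ even}),\qquad K_\varepsilon\le C_\beta\,\varepsilon^{-3/2}\quad(\beta>0,\ \beta\ne1).$$
Its authors leave open the true dependence on $\varepsilon$ and the behavior in a near-critical window. Their approximation theorem does not cover negative coupling.

We settle both open questions and treat negative coupling. For positive coupling, the optimal memory is determined up to constants by the middle cut, and it is attained by a generator that never updates its state. Negative coupling forces the state to pay an entropy cost at every time scale. As a result, a strong antiferromagnet needs polynomially more states at fixed error than the critical ferromagnet.

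**Contributions.** First, we determine $K_\varepsilon$ up to absolute constants, simultaneously in $n$, $\beta>0$ and $\varepsilon\le1/2$. Second, for $1\ll L\ll n$ we obtain asymptotic equalities, both at fixed positive coupling and as $\beta\to1$. Third, at fixed negative coupling we locate the error threshold between one state and polynomially many states.

**Relation to prior work.** The problem and the use of the middle cut are taken from Anonymous (2026). The generators are the small-space sources of Kamp et al. (2006), whose sampling power was studied by Chattopadhyay et al. (2022). The auxiliary field is classical (Hubbard, 1959).

The closest analytic work is Ma et al. (2024), on approximating Gaussian location mixtures by finite ones. They use moment matching and the least eigenvalues of Toeplitz matrices, and we use both ideas. For mixing laws with quartic-exponential tails, their rate already contains the power $L^{3/4}$. That rate is a worst case over a class of mixing laws, holds up to constants, and concerns approximation by Gaussian mixtures. Our lower bounds concern a given discrete law and all generators.

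The other tools for positive coupling also have known origins:

- the trapezoidal rule (Trefethen and Weideman, 2014);
- scaled Gauss–Hermite rules (Wu and Verdú, 2010; Karvonen and Särkkä, 2019; Karvonen et al., 2021);
- counting dimensions by time–frequency area (Landau and Pollak, 1962);
- fidelity bounds on factorization size (Jain et al., 2013).

For negative coupling, the nearest result is the $\Omega(\log n)$-bit bound for computing the majority of a random stream (Braverman et al., 2020). We borrow its idea of adding information costs over time scales. A streaming algorithm's state is independent of future inputs, whereas a generator's state may anticipate future outputs. Our inequality is therefore two-sided in time.

## 2 INTERFACE AND MAIN RESULTS

For $x\in\{-1,+1\}^n$ and $M=\sum_ix_i$, let
$$P(x)=P_{n,\beta}(x)\propto\exp\{\beta M^2/(2n)\}.$$
We write $U$ for the uniform law, $G$ for an independent standard normal variable and $\varphi$ for its density. Logarithms are natural unless marked, and $L=\log(1/\varepsilon)$.

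**Definition 1** (Generator; Anonymous, 2026). A generator starts in a fixed state $S_0$. At time $t=1,\dots,n$ it draws $(X_t,S_t)$ from a kernel $T_t(\cdot,\cdot\mid S_{t-1})$ with fresh randomness and outputs $X_t$. Its width is $\max_t|\operatorname{supp}S_t|$. The least width among generators whose output law $Q$ satisfies $\mathrm{TV}(P_{n,\beta},Q)\le\varepsilon$ is $K_\varepsilon$.

Storing the running sum gives an exact generator, so $K_\varepsilon\le n+1$.

For $\beta>0$, let $m$ be the largest solution of $m=\tanh(\beta m)$, and set
$$b=\beta(1-m^2),\qquad\kappa=1-b\in[0,1),\qquad\lambda=\lambda(\beta)=\log\frac{1+\sqrt\kappa}{1-\sqrt\kappa}.$$
Only at $\beta=1$ is $\lambda=0$, and there we read $L/\lambda=\infty$.

**Theorem 2** (Uniform width law). *There are absolute constants $c,C>0$ such that, for all $n\ge2$, $\beta>0$ and $0<\varepsilon\le1/2$,*
$$c\ \le\ \frac{K_\varepsilon}{\min\{n,\ n^{1/4}L^{3/4},\ 1+L/\lambda\}}\ \le\ C.$$

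Near $\beta=1$ we have $\lambda\asymp|\beta-1|^{1/2}$. For $L\le n$ the critical window therefore has width of order $\sqrt{L/n}$.

To state the leading constants, define on $[-1,1]$
$$I(s)=\tfrac{1+s}2\log(1+s)+\tfrac{1-s}2\log(1-s),\qquad F(s)=I(s)-I(m)-\tfrac\beta2(s^2-m^2).$$

**Theorem 3** (Leading constants). *Let $n\to\infty$ with $L\to\infty$ and $L/n\to0$.*

*(a) If $\beta=\beta_n\to1$, at any rate, then*
$$K_\varepsilon\sim\mathcal W:=\frac{\sqrt{\beta n}}{\pi\sqrt2}\int_{-1}^1\sqrt{(L-nF(s))_+}\,ds.$$
*In particular, at $\beta=1$,*
$$K_\varepsilon\sim\frac{12^{1/4}\,\Gamma(1/4)^2}{6\pi^{3/2}}\,n^{1/4}L^{3/4}.$$

*(b) For fixed $0<\beta<1$, $K_\varepsilon\sim L/\lambda$. For fixed $\beta>1$, $K_\varepsilon\sim2L/\lambda$.*

For $\beta<0$, let $\varepsilon_\beta$ be the total-variation distance between the centered normal laws with variances $1$ and $1/(1-\beta)$.

**Theorem 4** (Threshold at negative coupling). *Fix $\beta<0$ and $0<\varepsilon<1$. If $\varepsilon>\varepsilon_\beta$, then $K_\varepsilon=1$ for all large $n$. If $\varepsilon<\varepsilon_\beta$, there is $\gamma(\beta,\varepsilon)>0$ such that*
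$$n^{\gamma(\beta,\varepsilon)-o(1)}\le K_\varepsilon\le C_{\beta,\varepsilon}\sqrt n.$$
*As $\beta\to-\infty$, we have $\varepsilon_\beta\to1$, and $\gamma(\beta,\varepsilon)\to1/2$ for each fixed $\varepsilon\in(0,1)$.*

Table 1: Approximate width. The earlier bounds assume $\varepsilon\le1/8$, and even $n$ at $\beta=1$. The first three new entries assume $\varepsilon\le1/2$.

| Regime | Anonymous (2026) | This paper |
|---|---|---|
| $\beta=1$ | $\Omega(n^{1/4})$, $O(\varepsilon^{-3/2}n^{1/4})$ | $\Theta(\min\{n,n^{1/4}L^{3/4}\})$ |
| fixed $\beta>0$, $\beta\ne1$ | $O_\beta(\varepsilon^{-3/2})$ | $\Theta_\beta(\min\{n,L\})$ |
| $\frac12\le\beta\le2$, fixed $\varepsilon$ | no uniform law | $\Theta_\varepsilon(\min\{n^{1/4},\lvert\beta-1\rvert^{-1/2}\})$ |
| fixed $\beta<0$, fixed $\varepsilon<\varepsilon_\beta$ | not treated | $n^{\Theta(1)}$ |

## 3 POSITIVE COUPLING: COUNTING DIMENSIONS AND PLACING ATOMS

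The lemmas of this section assume $\varepsilon\le1/2$ and $\beta\in[\beta_0,\beta_1]\subset(0,\infty)$. Their constants depend only on $\beta_0$ and $\beta_1$. Identities (1)–(4) hold for all $\beta>0$.

**The auxiliary field.** Let $P_z$ be the law of independent spins with mean $\tanh(\sqrt{\beta/n}\,z)$. Let $\Pi(z)\propto e^{-z^2/2}\cosh^n(\sqrt{\beta/n}\,z)$ be a probability density. Expanding the square gives
$$\Pi(z)P_z(x)=P(x)\,\varphi\big(z-\sqrt{\beta/n}\,M\big),\tag{1}$$
so $P=\int P_z\,\Pi(z)\,dz$. For a positive measure $\nu$ with $N$ atoms,
$$\mathbb E_P\big|(\varphi*\nu)(\sqrt{\beta/n}\,M)-1\big|\le\varepsilon\quad\Longrightarrow\quad K_\varepsilon\le N.\tag{2}$$
Indeed, by (1) the expectation is the $\ell^1$ distance from $P$ to $\int\Pi(z)P_z\,\nu(dz)$. Normalizing this mixture at most doubles the distance. A generator samples the mixture by storing its label.

**The middle cut.** Put $k=\lfloor n/2\rfloor$, $A=\sum_{i\le k}X_i$ and $A'=\sum_{k<i\le2k}X_i$. Let $\mathsf P(a,a')$ be the probability that $A=a$, $A'=a'$ and, if $n$ is odd, $X_n=1$. Define $\mathsf Q$ in the same way for a generator of width $K$. Conditioning on $S_k$ shows that $\operatorname{rank}\mathsf Q\le K$. The parallelogram identity gives
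$$\mathsf P(a,a')=r(a)\,r(a')\,e^{-\beta(a-a')^2/(2n)},\qquad r(a)=\mathsf P(a,a)^{1/2}.\tag{3}$$
Hoeffding's inequality under each $P_z$ gives
$$P(|A-A'|\ge t)\le2e^{-t^2/(4n)}.\tag{4}$$

Write
$$\delta(s)=\big||s|-m\big|,\qquad\rho(t)=\min\big\{(t/n)^{1/4},\,(t/(n\kappa))^{1/2}\big\},\qquad w=\sqrt n\,\rho(1).$$
At $\delta=\rho(t)$, the quantity $n(\kappa\delta^2+\delta^4)$ lies in $[t,2t]$. Also $\sqrt{t/n}\le\rho(t)\le1$ for $t\le n$, and $\rho(1)\le\rho(t)\le\sqrt t\,\rho(1)$ for $t\ge1$.

**Lemma 5** (Finite-size estimates). *Let $s_1=(1+m(\beta_1))/2$. Then $F\asymp\kappa\delta^2+\delta^4$ on $[-1,1]$, and $|F'|\le C(\kappa\delta+\delta^3)$ on $[-s_1,s_1]$. At attainable values of $s$, and for $t\ge0$,*
$$P(M=ns)\le\frac{C(1+nF(s))}{\sqrt n\,w}e^{-nF(s)},\qquad P\big(nF(M/n)\ge t\big)\le C(1+t)^2e^{-t},\tag{5}$$
$$c\,e^{-nF(s)}\le nw\,r(ks)^2\le C(1+nF(s))\,e^{-nF(s)}.\tag{6}$$

Appendix A contains the proof. A region where $nF\approx t$ has probability about $e^{-t}$, so it must be reproduced with relative error about $e^{-u}$, where $u=L-t$. The next two lemmas give matching lower and upper costs for this: $\sqrt{\beta nu}/(\pi\sqrt2)$ states per unit length.

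**Lemma 6** (Dimension count). *Let $J_1,\dots,J_p\subset[-1,1]$ be closed intervals at pairwise distance at least $12\sqrt{L/n}$. Suppose $u_j>0$ and $u_j+\max_{J_j}nF\le L'$ for every $j$. Put $h=2\sqrt{\beta/n}$ and $d_j=\lceil\pi/(h\sqrt{2u_j})\rceil$. Then*
$$K_\varepsilon\ge\sum_j\Big\lfloor\frac{k|J_j|}{2d_j}\Big\rfloor-Cw\sqrt{L'}\,e^{L'-L}.$$

*Proof.* Index the values of $A$ by $x=(a+k)/2$. Among those with $a/k\in J_j$, choose $\lfloor k|J_j|/(2d_j)\rfloor$ adjacent bins of $d_j$ consecutive values. To each such bin attach the vector
$$f_i=(he^{u_j}/d_j)^{1/2}\,\mathbf 1_{\text{bin}}/r.$$
These vectors have disjoint supports. Since $h/d_j\le C\sqrt{L'}/n$, (6) gives $\|f_i\|_\infty^2\le Cw\sqrt{L'}e^{L'}$.

Fix one interval and drop the index $j$. Let $g$ equal $c_i$ on its $i$th bin and zero elsewhere. Then $|\hat g(\theta)|=|\hat c(d\theta)|\,|\sin(d\theta/2)/\sin(\theta/2)|$, and the last factor is at least $2d/\pi$ for $|\theta|\le\pi/d$. Restricting to these frequencies and using Parseval's identity,
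$$\sum_{x,x'}g(x)g(x')e^{-h^2(x-x')^2/2}=\int_{\mathbb R}|\hat g(\theta)|^2\frac{\varphi(\theta/h)}h\,d\theta\ge\frac{8}{\pi\sqrt{2\pi}}\frac dhe^{-u}\|c\|^2\ge\frac dhe^{-u}\|c\|^2.$$

Let $\mathsf P^\circ$ be $\mathsf P$ with the entries between different intervals set to zero. By (3) and the last display, the matrix $H=(f_i^\top\mathsf P^\circ f_l)$ dominates the identity. Since $k\ge n/3$, (4) bounds the deleted mass by $2\varepsilon^4\le\varepsilon$. For a generator of width $K$ and error at most $\varepsilon$, the matrix $E=(f_i^\top(\mathsf P^\circ-\mathsf Q)f_l)$ thus satisfies $\sum|E_{il}|\le3\varepsilon\max_i\|f_i\|_\infty^2$.

Let $N$ be the number of bins and let $\Lambda$ be the orthogonal projection onto $\ker(H-E)$. This kernel has dimension at least $N-K$, and the entries of $\Lambda$ lie in $[-1,1]$. Hence
$$N-K\le\operatorname{tr}(H\Lambda)=\operatorname{tr}(E\Lambda)\le\sum|E_{il}|.\qquad\square$$

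**Lemma 7** (Graded grids). *Let $J_1,\dots,J_p\subset\mathbb R$ be bounded intervals with disjoint interiors. Let $u_j\ge1$, $\tau\ge1$ and $\xi>0$. Put $Y=M/n+\sqrt{(1+\tau^2)/(\beta n)}\,G$. If*
$$P\Big(Y\notin\bigcup_jJ_j\Big)+3\sum_je^{-u_j}P(Y\in J_j)+3p\,e^{-\xi^2/2}\le\varepsilon,\tag{7}$$
*then*
$$K_\varepsilon\le p+\sum_j\frac{\sqrt{(1+\tau^{-2})u_j}}{\pi\sqrt2}\Big(\sqrt{\beta n}\,|J_j|+2\tau\xi\Big).$$

*Proof.* Let $\varphi_\sigma$ be the centered normal density of variance $\sigma^2$. Put $\tilde J_j=\sqrt{\beta n}\,J_j$ and $\Delta_j=\pi\sqrt{2/((1+\tau^{-2})u_j)}$. For $\sigma^2\ge(1+\tau^{-2})^{-1}$ and any $\mu$, Poisson summation gives
$$\Big|\Delta_j\sum_{z\in\Delta_j\mathbb Z}\varphi_\sigma(z-\mu)-1\Big|\le2\sum_{l\ge1}e^{-u_jl^2}\le3e^{-u_j}.\tag{8}$$
Let $\nu_j$ place mass $\Delta_j\int_{\tilde J_j}\varphi_\tau(z-v)\,dv$ at each $z\in\Delta_j\mathbb Z$.

As a function of $z$, the product $\varphi_\tau(z-v)\varphi(z-y)$ is $\varphi_{\sqrt{1+\tau^2}}(v-y)$ times a normal density of variance $(1+\tau^{-2})^{-1}$. By (8), $(\varphi*\nu_j)(\sqrt{\beta/n}\,M)$ therefore equals $P(Y\in J_j\mid M)$ up to relative error $3e^{-u_j}$.

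Delete the atoms of $\nu_j$ farther than $\tau\xi$ from $\tilde J_j$. Each has mass at most $\Delta_je^{-\xi^2/2}$. By (8) with $\sigma=1$, the deletion changes $\varphi*\nu_j$ by at most $3e^{-\xi^2/2}$. Apply (2) to the sum of the truncated measures. $\square$

Lemma 6 needs $L$ to be large. For bounded $L$ we use nonnegativity.

**Lemma 8** (Constant error). *$K_\varepsilon\ge cw$.*

*Proof.* Consider the pair consisting of $A$ and $A'$, with $X_n$ appended to $A'$ when $n$ is odd. Under a generator of width $K$, its law is a mixture $\sum_{s\le K}p_s\,\alpha_s\otimes\alpha_s'$. Let $\sqrt P$ be the entrywise square root of its law under $P$. Then
$$1-\varepsilon\le\sum\sqrt{PQ}\le\sum_s\sqrt{p_s}\,\big\langle\sqrt{\alpha_s},\sqrt P\sqrt{\alpha'_s}\big\rangle\le\sqrt K\,\|\sqrt P\|_{\rm op}.$$
By spin-flip symmetry, $\|\sqrt P\|_{\rm op}\le2\|\sqrt{\mathsf P}\|_{\rm op}$. The matrix $\sqrt{\mathsf P}$ is symmetric. By (3) and (6), its row sums are at most $C\sqrt n\max r\le Cw^{-1/2}$. $\square$

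Appendices B and C deduce Theorem 2, and Appendix D proves Theorem 3.

## 4 NEGATIVE COUPLING: AN ENTROPY COST AT EVERY SCALE

Condition a generator on its states at times spaced $\ell$ apart. The blocks between these times become independent. If $M$ is more concentrated than under $U$, the block sums must then have reduced conditional variances. Unconditionally they look like sums of fair coins, so the sampled states carry information about them. The following inequality charges that information to state entropy, in a form that telescopes over scales.

Let $Q$ now denote the joint law of all spins and states. Let $R\le Q/Z$ be a probability law, where $0<Z\le1$. Extend $S_t$ by a constant for $t<0$ and $t>n$, and put
$$H_\ell=\sum_{t\in\mathbb Z}H_R(S_t\mid S_{t-\ell}).$$
For width $K$ we have $0\le H_\ell\le n\log K$.

**Lemma 9** (Telescoping information bound). *Let $g,\ell$ be integers with $0<2g<\ell$. For each residue class $T$ modulo $\ell$, let $Y^T$ be a function of the spins in $\bigcup_{t\in T}(t+g,\,t+\ell-g]$. Then*
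$$\sum_T\mathrm I_R(S_T;Y^T)\le(H_\ell-H_g)+(H_{2g}-H_g)+2\ell\log(1/Z).$$

*Proof.* We have $D_{\rm KL}(R\|Q)\le\log(1/Z)$. Put $T'=(T-g)\cup(T+g)$. Under $Q$, the segments between consecutive times of $T'$ are independent given $S_{T'}$. The variables $S_T$ and $Y^T$ belong to different segments. Conditional mutual information is the least divergence from a conditionally independent law, so $\mathrm I_R(S_T;Y^T\mid S_{T'})\le\log(1/Z)$. Thus
$$\mathrm I_R(S_T;Y^T)\le H_R(S_T)+H_R(S_{T'})-H_R(S_{T\cup T'})+\log(1/Z).$$

For a set $V$ of times, let $\bar H(V)$ be the sum of $H_R(S_{t'}\mid S_t)$ over consecutive $t<t'$ in $V$. The states are Markov under $Q$, so the chain rule and Gibbs' inequality give
$$H_R(S_V)\le\bar H(V)\le-\mathbb E_R\log Q(S_V)\le H_R(S_V)+\log(1/Z).$$
Summed over the $\ell$ classes, $\bar H(T)$, $\bar H(T')$ and $\bar H(T\cup T')$ equal $H_\ell$, $H_{2g}+H_{\ell-2g}$ and $2H_g+H_{\ell-2g}$, respectively. Substitution proves the claim. $\square$

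Appendix E shows that, for $\varepsilon<\varepsilon_\beta$ and a suitable $R$, the left side is $\Omega(n)$ at almost every dyadic scale. Summing over scales gives $\log K=\Omega(\log n)$.

## 5 DISCUSSION AND LIMITATIONS

For positive coupling, high accuracy costs a power of $\log(1/\varepsilon)$. At criticality, the width $n^{1/4}L^{3/4}$ reaches the order of the exact width when $L\asymp n$. In the regimes of Theorem 3, mixtures of i.i.d. laws are optimal among all generators up to a factor $1+o(1)$.

All results concern homogeneous weights and zero field, and they count retained states only. Theorem 3 gives no leading constant for bounded $L$ or for $L\asymp n$. At a fixed negative coupling we do not determine the exact exponent, and we do not treat the boundary case $\varepsilon=\varepsilon_\beta$.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. It has not been formally verified or independently reviewed. No proof relies on numerical computation.

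## REFERENCES

Anonymous. Exactness, criticality, and memory in mean-field sampling. Manuscript under review for ICLR 2027, 2026.

M. Braverman, S. Garg, and D. P. Woodruff. The coin problem with applications to data streams. In *FOCS*, 2020.

E. Chattopadhyay, J. Goodman, and D. Zuckerman. The space complexity of sampling. In *ITCS*, 2022.

J. Hubbard. Calculation of partition functions. *Physical Review Letters*, 3:77–78, 1959.

J. Indritz. An inequality for Hermite polynomials. *Proceedings of the AMS*, 12:981–983, 1961.

R. Jain, Y. Shi, Z. Wei, and S. Zhang. Efficient protocols for generating bipartite classical distributions and quantum states. In *SODA*, 2013.

J. Kamp, A. Rao, S. Vadhan, and D. Zuckerman. Deterministic extractors for small-space sources. In *STOC*, 2006.

T. Karvonen, C. J. Oates, and M. Girolami. Integration in reproducing kernel Hilbert spaces of Gaussian kernels. *Mathematics of Computation*, 2021. arXiv:2004.12654.

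T. Karvonen and S. Särkkä. Gaussian kernel quadrature at scaled Gauss–Hermite nodes. *BIT Numerical Mathematics*, 2019. arXiv:1803.09532.

H. J. Landau and H. O. Pollak. Prolate spheroidal wave functions, Fourier analysis and uncertainty, III. *Bell System Technical Journal*, 41, 1962.

Y. Ma, Y. Wu, and P. Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.

G. Szegő. *Orthogonal Polynomials*. AMS, fourth edition, 1975.

L. N. Trefethen and J. A. C. Weideman. The exponentially convergent trapezoidal rule. *SIAM Review*, 56:385–458, 2014.

Y. Wu and S. Verdú. The impact of constellation cardinality on Gaussian channel capacity. In *Allerton Conference*, 2010.

## A FINITE-SIZE ESTIMATES

This appendix proves Lemma 5.

### A.1 THE SHAPE OF THE RATE FUNCTION

We have $I(s)=\sum_{j\ge1}s^{2j}/(2j(2j-1))$. Hence $F(s)=f(s^2)$, where $f''\ge1/6$ and $f''$ is bounded on $[0,s_1^2]$. Moreover $f(m^2)=0$, $f'(m^2)=(1-\beta)_+/2$ and $|s^2-m^2|\asymp\delta(\delta+m)$.

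For $\beta\le1$ we have $m=0$ and $\kappa=1-\beta$. For $\beta>1$ we have $\beta=\operatorname{artanh}(m)/m$, so
$$\kappa=\sum_{j\ge1}\Big(\frac1{2j-1}-\frac1{2j+1}\Big)m^{2j}\in\big[\tfrac23m^2,\,m^2\big],\qquad m^2\asymp\beta-1.$$
Taylor's theorem at $m^2$ gives the bounds on $F$ and on $F'(s)=2sf'(s^2)$ for $|s|\le s_1$. For $|s|>s_1$, both $F$ and $\delta$ are of order one.

### A.2 POINT MASSES AND TAILS

Stirling's formula gives, uniformly in $s$,
$$\binom n{n(1+s)/2}\asymp\frac{2^ne^{-nI(s)}}{\sqrt{1+n(1-s^2)}}.$$
Treating $|s|\le s_1$ and $|s|>s_1$ separately, we find
$$\frac12\le\frac n{1+n(1-s^2)}\le C(1+nF(s)).$$

By A.1, at least $cn\rho(1)$ values of $M/n$ satisfy $nF\le C$. For $j\ge1$, at most $Cn\rho(1)\sqrt j$ values satisfy $nF\le j$. Summing over the shells $j-1\le nF<j$ gives
$$\sum_xe^{\beta M^2/(2n)}\asymp2^n\,w\,e^{-n(I(m)-\beta m^2/2)},$$
and then both parts of (5).

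Finally, with $\iota=n-2k$, the number $r(ks)^2$ equals $\binom k{k(1+s)/2}^2e^{\beta(2ks+\iota)^2/(2n)}$ divided by this sum. Since $2kI(s)=nI(s)+O(1)$ and $(2ks+\iota)^2/n=ns^2+O(1)$, we obtain (6).

## B THE WIDTH LAW AT MODERATE COUPLING

We prove Theorem 2 for $\beta\in[\beta_0,\beta_1]$, where $\beta_0,\beta_1$ are the absolute constants chosen in C.1. In this range $1+L/\lambda\asymp L/\sqrt\kappa$. For $L\le n$, the claim is therefore
$$K_\varepsilon\asymp N_L:=\sqrt{nL}\,\rho(L).$$
Note that $N_L\ge L$. The case $L>n$ follows from $N_n=n$, monotonicity in $\varepsilon$, and $K_\varepsilon\le n+1$.

**Upper bound.** Apply Lemma 7 to the one or two components of $\{s\in\mathbb R:\delta(s)\le C_1\rho(L)\}$. Take $\tau=1$, $u_j=C_1L$ and $\xi=C_1\sqrt L$. By Lemma 5 and $\rho(L)\ge\sqrt{L/n}$, each of the three terms in (7) is at most $\varepsilon/3$ when $C_1$ is large. The width is $O(N_L+L)=O(N_L)$.

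**Lower bound.** Choose $c_1$ so small that $J=[m,m+c_1\rho(L)]$ lies in $[-1,1]$ and $nF\le L/4$ on $J$. Apply Lemma 6 with $u=L/4$ and $L'=L/2$. Here $d\le C\sqrt{n/L}$, so
$$K_\varepsilon\ge cN_L-1-Cw\sqrt L\,e^{-L/2}.$$
For $L\ge1$ we have $N_L\ge\max\{L,w\sqrt L\}$. The right side is thus at least $cN_L/2$ once $L$ exceeds a constant $L_0\ge1$. For $L\le L_0$ we have $N_L\le L_0w$, and Lemma 8 applies.

## C THE WIDTH LAW AT WEAK AND STRONG COUPLING

Assume $0<\beta\le1/2$ or $\beta\ge10$. All constants in this appendix are absolute.

The identity $\cosh(\lambda/2)=b^{-1/2}$ gives $\log(1/b)\le\lambda\le\log(4/b)$. Also $b=\beta\operatorname{sech}^2(\beta m)$, and $m\ge0.9$ for $\beta\ge10$. Hence $\lambda\asymp\beta+|\log\beta|$. In particular,
$$\min\{n,1+L/\lambda\}\le C\min\{n,L\}\le Cn^{1/4}L^{3/4}.$$
To finish Theorem 2, it suffices to prove $K_\varepsilon\asymp\min\{n,1+L/\lambda\}$ outside some absolute interval $[\beta_0,\beta_1]\supset[1/2,10]$.

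Put $z_0=\sqrt{\beta n}\,m$, and write $\Pi\propto e^{-V}$ with $V(z_0)=0$. Then $V'(z_0)=0$ and $V''(z)=1-\beta\operatorname{sech}^2(\sqrt{\beta/n}\,z)\le1$. Moreover $V''\ge1/2$ on $[z_0/2,\infty)$, and $V$ decreases on $[0,z_0]$. So $(|z|-z_0)^2/16\le V(z)\le(|z|-z_0)^2/2$, which yields
$$\Pi(z_0)\ge c,\qquad\Pi(z)\le Ce^{-(|z|-z_0)^2/16}.\tag{9}$$

### C.1 AN UPPER BOUND BY MOMENT MATCHING

We may assume $L\le c_2\lambda n$ for a small constant $c_2$, since otherwise $K_\varepsilon\le n+1$ suffices. By (9), conditioning $\Pi$ on $\big||z|-z_0\big|\le C\sqrt L$ costs at most $\varepsilon/2$. We approximate the half $z\ge0$ and reflect it.

Put $\theta=\sqrt{\beta/n}\,z$, $\theta_0=\beta m$ and $\zeta=(\tanh\theta-m)\cosh\theta_0$. We have $|\theta-\theta_0|\le C\sqrt{\beta L/n}$. For $\beta\ge10$ and small $c_2$ this is at most $\theta_0/4$, so $\operatorname{sech}^2\le4e^{-3\theta_0/2}$ between $\theta$ and $\theta_0$. For $\beta\le1/2$ we have $\theta_0=0$. In both cases,
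$$n\zeta^2\le C\beta e^{-\theta_0}L\le Ce^{-c\lambda}L.$$

The variables $y_i=(x_i-m)/\sqrt{1-m^2}$ are independent and standardized under $P_{z_0}$, and
$$P_z(x)/P_{z_0}(x)=\prod_i(1+\zeta y_i).$$
The coefficient of $\zeta^j$ has $L^2(P_{z_0})$ norm $\binom nj^{1/2}\le(en/j)^{j/2}$. By Carathéodory's theorem, some law with at most $N$ atoms in the same range matches the moments of $\zeta$ of all orders below $N$. If $N\ge L/\lambda$, the resulting total-variation error is at most
$$\sum_{j\ge N}\big(en\max\zeta^2/N\big)^{j/2}\le\sum_{j\ge N}(C\lambda e^{-c\lambda})^{j/2}.$$

Choose $\beta_0,\beta_1$ so that $C\lambda e^{-c\lambda}\le e^{-c\lambda/2}\le1/4$ outside $[\beta_0,\beta_1]$. The sum is then at most $2e^{-c\lambda N/4}$. This is at most $\varepsilon/2$ for $N=\lceil C'L/\lambda\rceil$. Thus $K_\varepsilon\le2N$.

### C.2 A LOWER BOUND FROM VANDERMONDE MINORS

Suppose a generator has error at most $\varepsilon$ and width $K\le c_3n$, with $c_3$ small. We show that $\varepsilon\ge e^{-C\lambda K}$. Together with $K\ge1$, this proves the lower bound.

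Put $p=(1-m)/2\in[e^{-2\beta}/2,\,1/2]$, $d=\lceil\sqrt{np/K}\rceil$ and $D=d(K+1)$. For $n'\in\{k,n-k\}$ we have $D\le4\sqrt{nK}\le n'/4$.

The mode $i_0=\lfloor(n'+1)p\rfloor$ of $\mathrm{Bin}(n',p)$ has mass at least $c/\sqrt n$. For $i_0\le i\le i_0+D-2$, the ratio of successive masses is
$$\frac{(n'-i)p}{(i+1)(1-p)}\ge\frac{1-2D/n'}{1+D/(n'p)}\ge\Big(1+\frac{2D}{n'p}\Big)^{-2}.$$
If $np\ge K$, then $D^2/(n'p)\le CK$. If $np<K$, then $D\le2K$ and $1+2D/(n'p)\le1/p$. In either case, the $D$ masses starting at $i_0$ are all at least $n^{-1/2}e^{-C\lambda K}$.

By (1) and (9), $P\ge cP_{z_0}$. Consider the joint law under $P$ of the numbers of negative spins on the two sides of the cut $k$. It therefore contains a $D\times D$ box with all entries at least $p_*=n^{-1}e^{-C\lambda K}$.

Split the box by row and column residues modulo $d$ into $d^2$ disjoint matrices. Each has the form
$$B_{ij}=\alpha_i\alpha'_j\,\omega^{ij}\quad(0\le i,j\le K),\qquad\omega=e^{4\beta d^2/n},\qquad\alpha_i\alpha_j'\ge p_*\omega^{-K^2}.$$
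Put $v=K\log\omega\in[4\beta p,16\beta]$. The entries of the inverse of $(\omega^{ij})$ are coefficients of Lagrange polynomials. Their absolute values are at most
$$\max_i\prod_{l\ne i}\frac{1+\omega^l}{|\omega^i-\omega^l|}\le\max_i\frac{(2\omega^K)^K}{(\log\omega)^K\,i!\,(K-i)!}\le\Big(\frac{4e^{1+v}}v\Big)^K.$$
Hence every entry of $B^{-1}$ has absolute value at most $p_*^{-1}(4e^{1+2v}/v)^K\le ne^{C\lambda K}$.

The generator's corresponding matrix $B'$ has rank at most $K$, so it has a null vector $y\ne0$. From $y=B^{-1}(B-B')y$ we get $\sum_{ij}|B_{ij}-B'_{ij}|\ge n^{-1}e^{-C\lambda K}$. Summing over the $d^2\ge np/K$ matrices gives $2\varepsilon\ge(p/K)e^{-C\lambda K}$. The factor $p/(2K)$ is absorbed by enlarging $C$. This completes the proof of Theorem 2.

## D LEADING CONSTANTS

Throughout this appendix, $L\to\infty$ and $L/n\to0$.

### D.1 THE NEAR-CRITICAL REGIME

Let $\beta\to1$ and write $\rho=\rho(L)$. Then $m\to0$, $\rho\to0$ and $\rho/\sqrt{L/n}\to\infty$. Lemma 5 gives $\mathcal W\asymp\sqrt{nL}\,\rho$. Thus $L=o(\mathcal W)$ and $w\sqrt L=O(\mathcal W)$.

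Fix a small $\eta>0$ and tile the line by closed cells of length $\eta\rho$. Let $J_1,\dots,J_p$ be the cells meeting $\{nF\le2L\}$, so that $p\le C/\eta$. Put $t_j=\min_{J_j}nF$.

Within distance $\rho$ of these cells, Lemma 5 gives $n|F'|\le CL/\rho$. So $nF$ varies by $O(\eta L)$ on a cell, and by $o(L)$ over distances $O(\sqrt{L/n})$. Consequently, any nonnegative numbers $u_j=(L-t_j)_++O(\eta L)$ satisfy
$$\sum_j\frac{\sqrt{\beta nu_j}}{\pi\sqrt2}|J_j|=(1+O(\sqrt\eta))\,\mathcal W.\tag{10}$$

**Upper bound.** Use Lemma 7 with $\tau=1/\eta$, $\xi=2\sqrt L$ and $u_j=(L-t_j)_++\eta L$. Outside an event of probability $2e^{-2L}$, we have $|Y-M/n|=O_\eta(\sqrt{L/n})$. By (5),
$$P(Y\in J_j)\le e^{-t_j+o(L)},\qquad P\Big(Y\notin\bigcup_jJ_j\Big)\le e^{-2L+o(L)}.$$
The left side of (7) is therefore at most $e^{-(1+\eta)L+o(L)}\le\varepsilon$. By (10), $K_\varepsilon\le(1+O(\sqrt\eta))\mathcal W+O_\eta(L)$.

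**Lower bound.** Shorten each cell by $6\sqrt{L/n}$ at both ends, which removes a fraction $o(1)$ of its length. Use Lemma 6 with $L'=(1-\eta)L$ and $u_j=(L'-\max_{J_j}nF)_+$, omitting cells with $u_j=0$. Since $d_j\ge c\sqrt{n/L}\to\infty$,
$$\frac k{2d_j}=(1+o(1))\frac{\sqrt{\beta nu_j}}{\pi\sqrt2}.$$
The floors lose at most $p$, and the error term is $O(\mathcal We^{-\eta L})$. By (10), $K_\varepsilon\ge(1-O(\sqrt\eta)-o(1))\mathcal W$.

Letting $\eta\to0$ proves $K_\varepsilon\sim\mathcal W$. At $\beta=1$ we have $F(s)\sim s^4/12$ as $s\to0$, so
$$\mathcal W\sim\frac{\sqrt2\,12^{1/4}}\pi\,n^{1/4}L^{3/4}\int_0^1\sqrt{1-y^4}\,dy.$$
The integral equals $\Gamma(1/4)^2/(6\sqrt{2\pi})$. This proves Theorem 3(a).

### D.2 FIXED NONCRITICAL COUPLING: THE UPPER BOUND

Fix $\beta>0$ with $\beta\ne1$. Constants may now depend on $\beta$. We have $w\asymp1$ and $F''(m)=\beta\kappa/b$. Uniformly for $\delta(s)=O(\sqrt{L/n})$,
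$$nF(s)=\frac{\beta\kappa}{2b}\,n\delta(s)^2+o(L).\tag{11}$$
Call the points of $\{m,-m\}$ wells. There is one well for $\beta<1$ and there are two for $\beta>1$.

Let $\psi_j$ be the orthonormal Hermite functions. Each is $e^{-x^2/2}$ times a polynomial of degree $j$, is an eigenfunction of the Fourier transform, and satisfies $|\psi_j|\le1$ (Indritz, 1961). In particular $|\int\psi_j|\le\sqrt{2\pi}$. Mehler's formula (Szegő, 1975) states that, for $t>0$ and a constant $c_t>0$,
$$\mathcal M_t(x,y):=\sum_{j\ge0}e^{-jt}\psi_j(x)\psi_j(y)=c_t\exp\Big\{-\frac{(x^2+y^2)\cosh t-2xy}{2\sinh t}\Big\}.$$
Thus, whenever $\alpha,\alpha'>0$ and $\alpha\alpha'=\cosh^2t$,
$$e^{xy-(\alpha x^2+\alpha'y^2)/2}=c_t^{-1}\mathcal M_t\big(x\sqrt{\alpha\tanh t},\ y\sqrt{\alpha'\tanh t}\big).\tag{12}$$

Let $(x_i,\omega_i)_{i\le N}$ be the Gauss rule for the weight $e^{-x^2/2}$. It is exact in degrees below $2N$, its weights are positive, and $x_i^2\le4N$. By the Gauss remainder formula, it never overestimates an even moment. The measure $\nu_0=\sum_i\omega_ie^{x_i^2/2}\delta_{x_i}$ therefore integrates $\psi_0,\dots,\psi_{2N-1}$ as Lebesgue measure does. Its mass is at most
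$$e^2\sum_i\omega_ie^{(1-1/N)x_i^2/2}\le e^2\sqrt{2\pi N}.$$
Summing the tail of Mehler's series gives
$$\sup_y\Big|\int\mathcal M_t(x,y)\,(\nu_0(dx)-dx)\Big|\le C_t\sqrt Ne^{-2Nt}.$$

The kernel $e^{-\kappa y^2/(2b)}\varphi(z-y)$ is a multiple of (12) with $\alpha=1$, $\alpha'=1/b$ and $t=\lambda/2$. Rescaling $\nu_0$ gives a positive measure $\nu$ with $N$ atoms and mass $O(\sqrt N)$ such that
$$|(\varphi*\nu)(y)-1|\le C\sqrt N\,e^{-\lambda N}e^{\kappa y^2/(2b)}\qquad(y\in\mathbb R).\tag{13}$$

Take $N=\lceil(1+\eta)L/\lambda\rceil$ with $0<\eta<1$. For each well $\pm m$, place a copy of $\nu$ at $\pm\sqrt{\beta n}\,m$. We bound the expectation in (2).

There are $O(\sqrt{nL})$ values of $M$ with $nF(M/n)\le2L$. By (5), (11) and (13), they contribute $e^{-\lambda N+o(L)}$ through the copy at the nearer well. The other copy, if present, adds $O(\sqrt Ne^{-cn})$. By (5), the remaining values of $M$ contribute $O(\sqrt NL^2e^{-2L})$. The total is eventually below $\varepsilon$, so $N$ states per well suffice.

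### D.3 FIXED NONCRITICAL COUPLING: THE LOWER BOUND

Let $N=\lfloor(1-\eta)L/\lambda\rfloor$. For a well $\pm m$, put $u=\sqrt{\beta/n}\,(a\mp km)$. This variable lies on a lattice of spacing $h=2\sqrt{\beta/n}$. Fix a large constant $C_4$. By (6) and (11), $r(a)=n^{-1/2}e^{-\kappa u^2/b+o(L)}$ for $|u|\le C_4\sqrt L$.

Since $1+2\kappa/b=\cosh\lambda$, (12) gives, with $\mu=\sqrt{\sinh\lambda}$,
$$\mathcal K(u,u'):=e^{-\kappa(u^2+u'^2)/b-(u-u')^2/2}=c_\lambda^{-1}\mathcal M_\lambda(\mu u,\mu u').$$
For $0\le i<N$, define
$$f_i(a)=h\,\psi_i(\mu u)\,e^{-\kappa u^2/b}\,r(a)^{-1}\,\mathbf 1\{|u|\le C_4\sqrt L\}.$$
Then $\|f_i\|_\infty\le e^{o(L)}$. By (3), $f_i^\top\mathsf Pf_j$ is a truncated Riemann sum for
$$g_{ij}(u,u')=\psi_i(\mu u)\,\mathcal K(u,u')\,\psi_j(\mu u'),\qquad\iint g_{ij}=c\,e^{-\lambda i}\,\mathbf 1\{i=j\}.$$
The truncation costs $O(e^{-L})$ when $C_4$ is large.

For the discretization error, Mehler's formula at $t=\log2$ and $x=y$ gives $|\psi_j(x)|\le C2^{j/2}e^{-x^2/6}$. The same bound holds for $\hat\psi_j$. Since $\hat{\mathcal K}$ is a nondegenerate Gaussian, convolution gives $|\hat g_{ij}(\theta)|\le C2^Ne^{-c|\theta|^2}$. By Poisson summation, the error is at most $C2^Ne^{-cn}=O(e^{-L})$.

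Test vectors from different wells pair to at most $e^{o(L)-cn}$, by (4). Replacing $\mathsf P$ by the matrix $\mathsf Q$ of an $\varepsilon$-accurate generator changes each pairing by at most $2\varepsilon e^{o(L)}$.

The matrix of all pairings under $\mathsf Q$ thus has size $O(L)$, diagonal entries at least $ce^{-(1-\eta)L}$, and off-diagonal entries at most $e^{-L+o(L)}$ in absolute value. It is strictly diagonally dominant, hence nonsingular. So $\operatorname{rank}\mathsf Q$ is at least $N$ times the number of wells. Letting $\eta\to0$ here and in D.2 proves Theorem 3(b).

## E THE THRESHOLD AT NEGATIVE COUPLING

Fix $\beta<0$ and $0<\varepsilon<1$, and write $\Psi(t)=\Pr(|G|\le t)$.

### E.1 UPPER BOUNDS

Jensen's inequality gives $\mathbb E_Ue^{\beta M^2/(2n)}\ge e^{\beta/2}$, so $P\le e^{|\beta|/2}U$. The function $e^{\beta y^2/2}$ is bounded and continuous, so the central limit theorem yields
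$$P(|M|\le\tau\sqrt n)\to\Psi(\tau\sqrt{1-\beta}),\qquad\mathrm{TV}(P,U)\to\varepsilon_\beta=\max_{\tau>0}\big[\Psi(\tau\sqrt{1-\beta})-\Psi(\tau)\big].$$
Hence $K_\varepsilon=1$ eventually if $\varepsilon>\varepsilon_\beta$. The formula also shows that $\varepsilon_\beta\to1$ as $\beta\to-\infty$.

For any $\varepsilon$, run the exact running-sum generator, and send it to one absorbing state once the absolute sum exceeds $t$. By the maximal Hoeffding inequality, the error is at most $2e^{|\beta|/2}e^{-t^2/(2n)}$. This gives width $C_{\beta,\varepsilon}\sqrt n$.

### E.2 INFORMATION AT ONE SCALE

Take $\tau>0$, $\sigma\in(0,1)$ and an integer $q\ge1$. Put $\eta=2^{-q}$. Call the triple $(\tau,\sigma,q)$ *admissible* if
$$Z_0:=\Psi(\tau\sqrt{1-\beta})-\varepsilon>\Psi(\tau/\sigma)\qquad\text{and}\qquad D:=\frac{(\sigma+\sqrt\eta)^2}{1-\eta}<1.$$
Fix an admissible triple and set $\theta=1-\Psi(\tau/\sigma)/Z_0>0$.

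Given a generator of width $K$ and error at most $\varepsilon$, define a probability law on spins $x$ and state paths $\mathbf s$ by
$$R(x,\mathbf s)=Z^{-1}\,Q(x,\mathbf s)\,\min\{1,P(x)/Q(x)\}\,\mathbf 1\{|M|\le\tau\sqrt n\}.$$
Here $Z\ge P(|M|\le\tau\sqrt n)-\varepsilon=Z_0-o(1)$. Thus $R\le Q/Z$, and the spin marginal of $R$ is at most $CU$.

Let $\ell$ be a power of two with $\log n\le\ell\le n/\log^4n$, and let $g=\eta\ell/2$. A residue class $T$ modulo $\ell$ cuts the spins into blocks $B$, with sums $X_B$. Of these blocks, $N=(1+o(1))n/\ell$ are full intervals $(t,t+\ell]$. The core $(t+g,\,t+\ell-g]$ of a full block has length $\ell'=(1-\eta)\ell$. Let $Y^T=Y\in\mathbb R^N$ list the core sums divided by $\sqrt{\ell'}$.

**Lemma 10.** *Uniformly in $\ell$, $T$ and the generator,*
$$\mathrm I_R(S_T;Y)\ge\frac n{2\ell}\big(\theta\log(1/D)-o(1)\big).$$

*Proof. Step 1: the states predict the block sums.* Let $\mathcal E$ be the event that $|X_B|\le\sqrt\ell\log n$ for every block. Its complement has probability $o(1)$ under $U$, and hence under $R$.

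Under $Q(\cdot\mid S_T,\mathcal E)$ the blocks are independent, because $\mathcal E$ constrains each block separately. Let $\mu_B(S_T)$ be the conditional mean of $X_B$, taken to be zero if the conditioning event is null. Let $\Sigma(S_T)$ be the sum of the conditional variances. Put $W=\sum_B(X_B-\mu_B)^2$ and fix $0<\sigma'<\sigma$.

- Suppose $\Sigma\ge\sigma'^2n$. The centered summands are bounded by $2\sqrt\ell\log n=o(\sqrt n)$. A normal law of given variance assigns the most mass to a symmetric interval when it is centered. The Berry–Esseen theorem therefore bounds the conditional probability of $|M|\le\tau\sqrt n$ by $\Psi(\tau/\sigma')+o(1)$.
- Suppose $\Sigma<\sigma'^2n$. Then $W$ has conditional mean $\Sigma$ and conditional variance at most $4n\ell\log^2n=o(n^2)$. The conditional probability of $W>\sigma^2n$ is $o(1)$.

Averaging over $S_T$ and letting $\sigma'\uparrow\sigma$ gives
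$$Q\big(\mathcal E,\ |M|\le\tau\sqrt n,\ W>\sigma^2n\big)\le\Psi(\tau/\sigma)+o(1).$$
Since $R\le Q/Z$ and $R$ is supported on $|M|\le\tau\sqrt n$, we obtain $R(W\le\sigma^2n)\ge\theta-o(1)$.

*Step 2: passing to the cores.* By Chebyshev's inequality under $U$, with probability $1-o(1)$,
$$\|Y\|^2\ge(1-o(1))N,\qquad\sum_{B\text{ full}}\big(X_B-\sqrt{\ell'}\,Y_B\big)^2\le(\eta+o(1))n.$$
The same holds under $R$. Put $\hat Y_B=\mu_B(S_T)/\sqrt{\ell'}$. By the triangle inequality, there is a deterministic sequence $\epsilon_n\to0$ for which the event
$$\mathcal B=\big\{\|Y\|^2\ge(1-\epsilon_n)N,\ \ \|Y-\hat Y\|^2\le(1+\epsilon_n)DN\big\}$$
has $R(\mathcal B)\ge\theta-o(1)$.

*Step 3: an independent prediction rarely succeeds.* Each $Y_B$ lies on a lattice of spacing $\Delta=2/\sqrt{\ell'}\to0$. Uniformly in $y$,
$$U(Y_B=y)\le(1+o(1))\,\Delta\,\varphi(y).$$
To see this, put $s=y/\sqrt{\ell'}$. For $|s|<1$, Stirling's bound and $I(s)\ge s^2/2+s^4/12$ bound the mass by $\Delta\varphi(y)(1-s^2)^{-1/2}e^{-\ell's^4/12}$. The extra factor is at most $1+o(1)$ for $|s|\le\ell'^{-1/8}$, and at most $\sqrt{\ell'}e^{-\sqrt{\ell'}/12}$ otherwise. At $|s|=1$, use $\log2>1/2$.

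For every fixed vector $\hat Y$, Markov's inequality and the independence of the cores under $U$ now give
$$U(\mathcal B)\le e^{\epsilon_nN}\prod_{B\text{ full}}\mathbb E_U\exp\Big\{\frac{Y_B^2}2-\frac{(Y_B-\hat Y_B)^2}{2D}\Big\}\le e^{\epsilon_nN}\big(\sqrt D+o(1)\big)^N.$$
So $\mathcal B$ has probability at most $CD^{N/2}e^{o(N)}$ under the product of the $R$-marginals of $S_T$ and $Y$. Data processing through the indicator of $\mathcal B$ yields
$$\mathrm I_R(S_T;Y)\ge R(\mathcal B)\Big(\frac N2\log\frac1D-o(N)\Big)-\log2.$$
Since $N\to\infty$, the lemma follows. $\square$

### E.3 SUMMING THE SCALES

Sum Lemma 10 over the $\ell=2^j$ residue classes and apply Lemma 9. Since $\ell=o(n)$,
$$\frac n2\big(\theta\log(1/D)-o(1)\big)\le(H_{2^j}-H_{2^{j-q-1}})+(H_{2^{j-q}}-H_{2^{j-q-1}}).$$
The law $R$ does not depend on $j$, and there are $(1-o(1))\log_2n$ consecutive allowed values of $j$. The right sides telescope to at most $(q+2)\,n\log K$. Therefore
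$$\liminf_{n\to\infty}\frac{\log K_\varepsilon}{\log n}\ \ge\ \gamma(\beta,\varepsilon):=\sup_{(\tau,\sigma,q)\text{ admissible}}\frac{\theta\,\log_2(1/D)}{2(q+2)}.$$

Suppose $\varepsilon<\varepsilon_\beta$. Take $\tau$ attaining the maximum in E.1, then $\sigma$ close to one, and then $q$ large. This triple is admissible, so $\gamma(\beta,\varepsilon)>0$.

Finally, fix $\varepsilon\in(0,1)$ and $q\ge4$, and take $\sigma=2^{-q/2}$. Then $D\le2^{3-q}$. For each fixed $\tau$, we have $Z_0\to1-\varepsilon$ as $\beta\to-\infty$. Choosing $\tau$ small makes the triple eventually admissible and brings the limiting value of $\theta$ arbitrarily close to one. Hence
$$\liminf_{\beta\to-\infty}\gamma(\beta,\varepsilon)\ge\frac{q-3}{2(q+2)}\qquad\text{for every }q\ge4.$$
By E.1, $\gamma\le1/2$. Thus $\gamma(\beta,\varepsilon)\to1/2$, which completes the proof of Theorem 4.
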